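# A SHORT PROOF OF THE OVERLINEARIZATION INEQUALITY

Claude

*Autonomous unpublished manuscript*

When a regression function depends on one projection of the regressor, a least squares plane can make it look more linear than it is. Li (1997) proved, for square-integrable regression functions and regressors with finite nonsingular covariance, that this effect is bounded by a measure $\kappa$ of nonlinearity in the regressor. This article proves the inequality in full by adding two residuals and expanding one square. No auxiliary regression, normal equation or Cauchy–Schwarz inequality is used. The same line gives Li's bound on overfit in nonlinear approximation. Short derivations of his maximum bias formula and, for regular models with normal errors, of his least favorable model are included.

*AMS subject classifications.* 62J20, 62J05.

*Key words and phrases.* Correlation ratio, nonlinear confounding, overfit, overlinearization, single-index model.

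## 1. Introduction

This article concerns regressions of the form

$$E(y\mid\mathbf x)=g(u),\qquad u=\beta'\mathbf x. \tag{1.1}$$

Throughout, $\mathbf x$ has dimension $p\ge2$ and a finite nonsingular covariance matrix, $\beta\ne0$, and $Eg(u)^2<\infty$.

A linear fit on $u$ leaves all the curvature of $g$ in the residual. A linear fit on $\mathbf x$ may absorb part of it, because other projections of $\mathbf x$ may themselves be curved against $u$. The central result of Li (1997), his Theorem 4.1, bounds the absorbed fraction by a measure of that curvature in $\mathbf x$. Our purpose is to give a simpler proof of this theorem.

**1.1. A bivariate illustration.** The idea can be seen with two regressors.

EXAMPLE 1.1. Let $u$ be standard normal, and let $e$ be independent of $u$ with mean $0$ and variance $2/9$. Put

$$x_1=u,\qquad x_2=u^2-1+e,\qquad g(u)=u+u^2-1 .$$

The linear fit of $g(u)$ on $u$ leaves the residual $u^2-1$, of variance $2$. The linear fit on $\mathbf x$ is $x_1+0.9x_2$. It leaves

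$$H=0.1(u^2-1)-0.9e,$$

of variance $0.2$, so nine tenths of the curvature has disappeared.

Now regress the fitted value linearly on $u$. The residual is

$$r=0.9(u^2-1)+0.9e,$$

and nine tenths of its variance is explained by $u$. Neither residual is a function of $u$, but their sum is. This cancellation always occurs, and our proof rests on it.

**1.2. Section outlines.** Section 2 recalls the $\kappa$ measure. Section 3 states the main theorem, compares our proof with the original one, and gives the resulting formula for the maximum bias. Section 4 applies the same argument to nonlinear approximation. Section 5 treats Li's remaining theorem, on Fisher information, and Section 6 is a summary. All proofs are in the Appendix. The proof of the main theorem, Section A.1, needs only Section 2 and the definitions that open Section 3.

**1.3. Background.** Brillinger (1983) showed that the least squares slope is proportional to $\beta$ when $E(\mathbf x\mid u)$ is linear in $u$. Li and Duan (1989) extended this to other regression estimates. Duan and Li (1991) bounded the bias that arises when the linearity condition fails. The overlinearization ratio and the theorems proved below are due to Li (1997). His proof of the main inequality is the closest earlier work, and the only other proof we know.

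Our two ingredients are classical. The $\kappa$ measure is a squared correlation ratio, whose connection with best prediction is standard; see Rényi (1959). We also use the identity $\|a\xi+b\zeta\|=\|b\xi+a\zeta\|$ for unit vectors $\xi,\zeta$ in an inner product space. It is the identity in Ficken's (1944) characterization of such spaces, and it appears in potential theory as the symmetry lemma [Axler, Bourdon and Ramey (2001), Chapter 1]. We verify the instance we need directly. What this article adds is the application of these facts to the sum of the two residuals.

## 2. The $\kappa$ measure

For $\mathbf v\in R^p$, let $r_{\mathbf v}$ be the residual from the linear regression, with intercept, of $\mathbf v'\mathbf x$ on $u$.

DEFINITION 2.1. The nonlinearity of $\mathbf v'\mathbf x$ against $u$, and the nonlinearity of $\mathbf x$ along $\beta$, are

$$\kappa_{\mathbf v'\mathbf x\mid u}=\frac{\operatorname{var}E(r_{\mathbf v}\mid u)}{\operatorname{var}r_{\mathbf v}},\qquad \kappa_\beta=\max_{\mathbf v}\kappa_{\mathbf v'\mathbf x\mid u}.$$

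Li leaves the first quantity undefined when $r_{\mathbf v}=0$; we set it to $0$. The maximum is attained, since the ratio is scale invariant and continuous on the unit sphere of the finite-dimensional space of residuals.

We need one property of this ratio. Let $r$ have finite positive variance, and put $\kappa=\operatorname{var}E(r\mid u)/\operatorname{var}r$. Subtracting a function of $u$ does not change a conditional variance given $u$. Hence, by the law of total variance, every square-integrable $\varphi(u)$ satisfies

$$\operatorname{var}\bigl(r-\varphi(u)\bigr)\ \ge\ E\operatorname{var}(r\mid u)=(1-\kappa)\operatorname{var}r. \tag{2.1}$$

## 3. Overlinearization

Let $h$ be the residual from the linear regression of $g(u)$ on $u$, so that

$$\operatorname{var}h=\min_c\operatorname{var}\bigl(g(u)-cu\bigr). \tag{3.1}$$

Let $a_{ls}+\beta_{ls}'\mathbf x$ be the population least squares fit of $g(u)$, or equivalently of $y$, on $\mathbf x$. Write

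$$H=g(u)-a_{ls}-\beta_{ls}'\mathbf x .$$

DEFINITION 3.1. When $g$ is nonlinear, meaning that $\operatorname{var}h>0$, the overlinearization ratio is

$$OL=1-\frac{\operatorname{var}H}{\operatorname{var}h}.$$

THEOREM 3.1 [Li (1997), Theorem 4.1]. *Under* (1.1), *for every nonlinear* $g$,

$$OL\le\kappa_{\beta_{ls}'\mathbf x\mid u}\le\kappa_\beta .$$

The proof is in Section A.1. We describe it briefly. By (2.1), any predictor of $r=r_{\beta_{ls}}$ based on $u$ gives a lower bound on $\kappa$. The sum $m=r+H$ is a function of $u$, and $r$ predicts $m$ with error $H$. Reversing the roles, a suitable multiple of $m$ predicts $r$ with exactly the same relative error. That multiple is the predictor we use.

REMARK 3.1. Li's proof, in his Section A.1, is itself short, but it has the following stages.

1. Introduce a further regression, of $h$ on $\mathbf x$.
2. Identify its residual with $H$, and its slope with $\beta_{ls}$ up to a multiple of $\beta$.
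3. Use the orthogonality relations of least squares to rewrite $OL$ as a squared correlation.
4. Replace the fitted value by its conditional expectation, and bound the resulting correlation by $1$.
5. Return from the auxiliary slope to $\beta_{ls}$ through an invariance property of $\kappa$.

Section A.1 below dispenses with stages 1, 2, 3 and 5. In place of stage 4 it uses (2.1) with one explicit predictor. It never uses the fact that $\beta_{ls}$ minimizes anything. The same lines therefore show that every $\mathbf b\in R^p$, however obtained, satisfies

$$\operatorname{var}\bigl(g(u)-\mathbf b'\mathbf x\bigr)\ge(1-\kappa_{\mathbf b'\mathbf x\mid u})\operatorname{var}h .$$

We turn to the bias in direction. Let $\rho$ be the correlation between $\beta_{ls}'\mathbf x$ and $u$. Let $\mathcal F_\delta$ consist of the functions $g$ with $\operatorname{var}h\le\delta\operatorname{var}g(u)$ for which $\rho$ is defined, that is, $\beta_{ls}\neq0$. Since $\operatorname{var}h\le\operatorname{var}g(u)$ always holds, values $\delta>1$ give the same class as $\delta=1$.

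THEOREM 3.2 [Li (1997), Theorem 4.2]. *Let* $0<\delta\le1$ *and* $(\delta,\kappa_\beta)\ne(1,0)$. *Then*

$$\max_{g\in\mathcal F_\delta}(1-\rho^2)=\frac{\delta\kappa_\beta}{1-\delta+\delta\kappa_\beta}. \tag{3.2}$$

In the excluded case the right side reads $0/0$. The deduction of the upper bound from Theorem 3.1, given in Section A.2, follows Li. We also exhibit a function attaining it. That function has $OL=\kappa_\beta$ when $\kappa_\beta>0$, so Theorem 3.1 is sharp.

## 4. Overfit by nonlinear functions

Fix a function $g_0$, for instance the logistic function, such that every $g_0(a+\mathbf v'\mathbf x)$ is square integrable. Let $\mathcal M$ be the class of variables $c_0+c_1g_0(c_2+c_3u)$. The approximation errors with a free direction and with the true direction are

$$D_{\mathbf x}=\inf_{c_0,c_1,a,\mathbf v}E\bigl(g(u)-c_0-c_1g_0(a+\mathbf v'\mathbf x)\bigr)^2,\qquad D_u=\inf_{s\in\mathcal M}E\bigl(g(u)-s\bigr)^2 .$$

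For $D_u>0$, the overfit ratio is $OF=1-D_{\mathbf x}/D_u$.

For each $(a,\mathbf v)$, put $z=g_0(a+\mathbf v'\mathbf x)$, choose some $s_{a,\mathbf v}\in\mathcal M$, and define

$$\tau_{a,\mathbf v}=\frac{\operatorname{var}E(z-s_{a,\mathbf v}\mid u)}{\operatorname{var}(z-s_{a,\mathbf v})},$$

with $0/0=0$. Taking $s_{a,\mathbf v}$ to be the member of $\mathcal M$ nearest to $E(z\mid u)$ gives Li's $\tau$ measure.

THEOREM 4.1 [Li (1997), inequality (5.3)]. *If* $D_u>0$, *then for any choice of the* $s_{a,\mathbf v}$,

$$OF\le\sup_{a,\mathbf v}\tau_{a,\mathbf v}.$$

Li proves this by a separate argument, with four auxiliary quantities and a two-stage maximization. Our proof of Theorem 3.1 uses no normal equations, so it carries over directly; see Section A.3.

## 5. Information loss

For completeness we include Li's result on least favorable models. Consider

$$y=g(\alpha+\beta'\mathbf x;\lambda)+\varepsilon,\qquad g(\cdot\,;0)=g_0(\cdot), \tag{5.1}$$

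where $\alpha$ and the finite-dimensional $\lambda$ are nuisance parameters. The error $\varepsilon$ is $N(0,\sigma^2)$ and independent of $\mathbf x$, and the law of $\mathbf x$ is fixed. We call the model regular at $(\alpha_0,\beta_0,0)$ if the mean has square-integrable partial derivatives in the parameters there. Fisher information is the covariance matrix of the scores.

In this section $u=\beta_0'\mathbf x$. We write $\eta(u)=E(\mathbf x\mid u)$, and $\dot g$ for the derivative of $g_0$ at $\alpha_0+u$.

THEOREM 5.1 [Li (1997), Theorem 6.1]. *In every model* (5.1) *that is regular at* $(\alpha_0,\beta_0,0)$, *the information matrix for* $\beta$ *at that point, adjusted for* $(\alpha,\lambda)$, *is at least*

$$\mathcal I_{\min}=\sigma^{-2}E\bigl[\dot g^2(\mathbf x-\eta(u))(\mathbf x-\eta(u))'\bigr].$$

*Equality holds for the model* $y=g_0\bigl(\alpha+\beta'\mathbf x-\lambda'\eta(\beta'\mathbf x)\bigr)+\varepsilon$.

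The proof in Section A.4 is the standard projection of scores [Bickel, Klaassen, Ritov and Wellner (1993)], which Li also uses. We merely write it one direction at a time, and claim no new idea for it.

## 6. Conclusion

The argument can be summarized as follows.

1. *Overlinearization.* The residual of the fit and the residual of the fitted value add up to a function of the true index. Using a multiple of this sum as a predictor proves $OL\le\kappa$.
2. *Bias.* The maximum bias formula follows, and it is attained by a regression function whose curvature copies the most nonlinear projection of $\mathbf x$.
3. *Overfit.* The optimality of the fit plays no part in the first item, so one argument covers both linear and nonlinear approximation.

## APPENDIX

**A.1. Proof of Theorem 3.1.** The second inequality is the definition of $\kappa_\beta$. For the first, write $r=r_{\beta_{ls}}$ and $\kappa=\kappa_{\beta_{ls}'\mathbf x\mid u}$, and put

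$$m=r+H .$$

The term $\beta_{ls}'\mathbf x$ cancels in this sum, leaving $g(u)$ minus an affine function of $u$. So $m$ is a function of $u$, and $\operatorname{var}m\ge\operatorname{var}h>0$ by (3.1).

If $r=0$, then $H=m$ and $OL\le0=\kappa$. Otherwise, take $t=\operatorname{var}r/\operatorname{var}m$ and apply (2.1) with $\varphi(u)=tm$:

$$1-\kappa\ \le\ \frac{\operatorname{var}(r-tm)}{\operatorname{var}r}\ =\ \frac{\operatorname{var}(m-r)}{\operatorname{var}m}\ \le\ \frac{\operatorname{var}H}{\operatorname{var}h}\ =\ 1-OL. \tag{A.1}$$

The two middle ratios are equal because each expands to $1+t-2\operatorname{cov}(r,m)/\operatorname{var}m$. □

**A.2. Proof of Theorem 3.2.** Take $g\in\mathcal F_\delta$, scaled so that $\operatorname{var}g(u)=1$, and let $d=\operatorname{var}h\le\delta$. If $d=0$, the fit is exact and $\rho^2=1$.

Suppose $d>0$, and put $w=\beta_{ls}'\mathbf x$. The residual $H$ is uncorrelated with both $u$ and $w$. Therefore

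$$\rho^2\operatorname{var}w=\frac{\operatorname{cov}(g(u),u)^2}{\operatorname{var}u}=1-d,\qquad \operatorname{var}w=1-\operatorname{var}H=1-d+d\cdot OL,$$

and so

$$1-\rho^2=\frac{d\cdot OL}{1-d+d\cdot OL}. \tag{A.2}$$

Theorem 3.1 gives $d\cdot OL\,(1-\delta)\le\delta\kappa_\beta(1-d)$. After cross-multiplication, this says that (A.2) is at most the right side of (3.2).

It remains to attain the bound. If $\kappa_\beta=0$, take $g(u)=u$. Otherwise choose $r=r_{\mathbf v}$ attaining $\kappa_\beta$, and put $k=E(r\mid u)$. Then $k$ has mean zero and is uncorrelated with $u$, and

$$\operatorname{cov}(k,r)=\operatorname{var}k=\kappa_\beta\operatorname{var}r>0 .$$

Let $g(u)=cu+k$, where $c^2\operatorname{var}u=(\delta^{-1}-1)\operatorname{var}k$. Then $h=k$ and $\operatorname{var}h=\delta\operatorname{var}g(u)$. Since $cu+\kappa_\beta r$ is an affine function of $\mathbf x$,

$$\operatorname{var}H\le\operatorname{var}(k-\kappa_\beta r)=(1-\kappa_\beta)\operatorname{var}h .$$

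In particular $\operatorname{var}H<\operatorname{var}g(u)$, so $\beta_{ls}\ne0$ and $g\in\mathcal F_\delta$. Moreover $OL\ge\kappa_\beta$, and hence $OL=\kappa_\beta$ by Theorem 3.1. Now (A.2) with $d=\delta$ gives (3.2). □

**A.3. Proof of Theorem 4.1.** Fix $c_0,c_1,a,\mathbf v$, write $s=s_{a,\mathbf v}$, and put

$$H=g(u)-c_0-c_1z,\qquad r=c_1(z-s),\qquad m=r+H=g(u)-c_0-c_1s .$$

Again $m$ is a function of $u$. The class $\mathcal M$ is closed under scalar multiplication and addition of constants, so $\operatorname{var}m\ge D_u>0$.

If $\operatorname{var}r>0$, the first two steps of (A.1), with $\tau_{a,\mathbf v}$ in place of $\kappa$, give

$$\operatorname{var}H\ge(1-\tau_{a,\mathbf v})\operatorname{var}m .$$

If $\operatorname{var}r=0$, this holds because $\operatorname{var}H=\operatorname{var}m$. In either case $EH^2\ge(1-\tau_{a,\mathbf v})D_u$. Taking the infimum over $c_0,c_1,a,\mathbf v$ completes the proof. □

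**A.4. Proof of Theorem 5.1.** Each score is $\varepsilon/\sigma^2$ times the corresponding derivative of the mean. The derivative in $\beta$ is $\dot g\,\mathbf x$, and the derivative in $(\alpha,\lambda)$ is a vector $\mathbf n(u)$ depending on $\mathbf x$ only through $u$.

The adjusted information $\mathcal I$ is the covariance of the residual from regressing the score for $\beta$ on the nuisance scores. Thus, for every $\mathbf v$,

$$\sigma^2\mathbf v'\mathcal I\mathbf v=\min_{\mathbf c}E\bigl(\dot g\,\mathbf v'\mathbf x-\mathbf c'\mathbf n(u)\bigr)^2\ \ge\ E\operatorname{var}(\dot g\,\mathbf v'\mathbf x\mid u)=\sigma^2\mathbf v'\mathcal I_{\min}\mathbf v .$$

In the particular model of the theorem, $\mathbf n(u)=\dot g\,(1,-\eta(u)')'$. The choice $\mathbf c=(0,-\mathbf v')'$ gives $\mathbf c'\mathbf n(u)=E(\dot g\,\mathbf v'\mathbf x\mid u)$, and equality follows. □

## REFERENCES

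AXLER, S., BOURDON, P. and RAMEY, W. (2001). *Harmonic Function Theory*, 2nd ed. Springer, New York.

BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

BRILLINGER, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* (P. J. Bickel, K. A. Doksum and J. L. Hodges, Jr., eds.) 97–114. Wadsworth, Belmont, CA.

DUAN, N. and LI, K. C. (1991). A bias bound for least squares linear regression. *Statist. Sinica* **1** 127–136.

FICKEN, F. A. (1944). Note on the existence of scalar products in normed linear spaces. *Ann. of Math.* **45** 362–366.

LI, K. C. (1997). Nonlinear confounding in high-dimensional regression. *Ann. Statist.* **25** 577–612.

LI, K. C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

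RÉNYI, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10** 441–451.
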